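# Exact Stability Thresholds for Wireless Human-Machine Collaboration with Correlated Fading and Long-Memory Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless human-machine collaboration (WHMC) closes two control loops around one plant, a fast loop through a machine and a slow loop through a human operator. Pang et al. gave a sufficient condition for stochastic stability when fading is independent across slots and the human lag is Markov. We find the exact threshold over all plants with given Lyapunov gains. We do so when the four fading processes and a latent operator state form a stationary Gaussian process, which need not be Markov, mixing or ergodic. The threshold is the largest mean growth rate that a deterministic perturbation of limited energy can produce. For exponential stability, the criterion is necessary and sufficient. For stochastic stability, it is exact off the boundary for a class of spectra containing every spectral density, and it fails for every atomless spectrum outside that class. The criterion has explicit forms, including one for Jakes fading. An example shows that a long-memory operator can destabilize a system whose average growth rate is negative.

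**Index Terms:** Wireless control, human-machine collaboration, stability analysis, correlated fading, long memory.

## I. Introduction

In WHMC, an automatic controller and a human operator act on the same plant through wireless links [1], [2]. The machine attempts to act in every slot. The operator acts only after a measurement has been delivered by hybrid automatic repeat request (HARQ) and a decision lag has elapsed. Stability therefore depends jointly on the channels, the operator and the plant.

Pang et al. [1] introduced a tractable model of this interaction. They describe the plant by four Lyapunov gains, one for each combination of open and closed loops. Their main theorem asserts stochastic stability if

$$\mathbb E[\Omega^{L}]\,\Lambda<1. \tag{1}$$

Here $L$ is the time between closed human loops, and $\Omega$ and $\Lambda$ are the mean gains of a slot without and with a human command. We replace (1) by exact criteria and remove the assumption that the channels and the operator have short memory.

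### A. Related Work

*1) Channel and human modeling.* The classical model of mobile fading is a Gaussian process with the Jakes spectrum [3]. It is not Markov, and its covariance is not absolutely summable. Long memory has also been reported in human response times [4], although its interpretation is debated [5].

*2) System stability analysis.* The cycle-cost method of [6] gives sufficient conditions for nonlinear plants over Markov channels. For linear plants, there are sufficient conditions under semi-Markov fading [7] and exact conditions under Markov and hidden Markov losses [8], [9]. These results concern a prescribed moment and use a Markov description of the network. For Markov jump systems, the connection between small moments and the average growth rate is classical [10]. Our memoryless special case is an instance of that connection. To our knowledge, exact thresholds for general Gaussian spectra were not known.

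*3) Rare events of Gaussian processes.* Large deviations and exponential concentration are known for continuous spectral densities [11], [12]. We borrow two ideas from work on other events. Muirhead and Severo [13] show that subexponential connection probabilities in Gaussian percolation are governed by a deterministic shift of the field. Feldheim, Feldheim and Mukherjee [14] show that singular spectrum does not affect persistence and ball exponents. The critical role of covariances of order $1/\log t$ is familiar from extreme value theory [15].

### B. Motivation

Stochastic stability requires a finite expected total cost, so rare periods of poor service matter. Strong correlation makes such periods more likely without changing any marginal distribution. This raises three questions.

1. Exactly which gains guarantee stability?
2. When is a negative average growth rate enough?
3. Which features of the spectrum matter when it is not enough?

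### C. Contributions

1. **Exact stability conditions.** Theorem 1 determines the thresholds for exponential and stochastic stability. The links may be correlated with each other and with the operator. Proposition 1 shows that the spectral hypothesis for the second threshold is sharp.
2. **Explicit stability regions.** Corollary 1 evaluates the thresholds in three regimes. In the model of [1], we obtain a necessary and sufficient condition that is strictly weaker than (1), once an exponent in (1) is corrected.
3. **Separation from the average growth rate.** In a closed-form example, the average rate and the two thresholds are all different.

**Outline.** Section II gives the model, Section III the results and Section IV the example. Section V concludes. Full proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal Q$ for the standard Gaussian tail function. Logarithms are natural. In expressions indexed by $n$, a process is identified with its restriction to slots $0,\dots,n-1$.

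## II. WHMC System

### A. Control System Dynamics

As in [1], the plant is

$$x(t+1)=f(x(t),u_H(t),u_M(t),w(t)),$$

with human input $u_H$, machine input $u_M$ and disturbance $w$. The four links are sensor-controller (SC), controller-actuator (CA), sensor-human (SH) and human-actuator (HA).

### B. Wireless Control Loops

The *environment* is a centered stationary Gaussian process

$$\xi(t)=(h_{SC},h_{CA},h_{SH},h_{HA},y)(t)\in\mathbb C^4\times\mathbb R\cong\mathbb R^9,\qquad t\in\mathbb Z.$$

It consists of four fading coefficients and a latent operator state $y$, such as fatigue. Each of the five components has unit power. Given $\xi$, the choices below use independent randomness.

*1) Machine control loops.* The machine loop is closed in slot $t$ with probability

$$\big(1-p_{SC}(|h_{SC}(t)|^2)\big)\big(1-p_{CA}(|h_{CA}(t)|^2)\big).$$

*2) Human control loops.* These loops follow one another, and each has three stages.

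- HARQ rounds of at most $N$ slots are repeated until a measurement is decoded. A round starting at $t$ fails its first $r$ attempts with probability $\Theta_r(|h_{SH}(t)|^2,\dots,|h_{SH}(t+r-1)|^2)$, where $\Theta_1\ge\dots\ge\Theta_N$. This stage lasts $\tau_{SH}$ slots.
- If decoding occurs in slot $t$, the lag $\tau_H$ is drawn from a finite set of positive integers. Its law is the row of a stochastic matrix $M(y(t))$ indexed by the previous lag.
- After $\tau_H$ further slots comes one HA slot. The command is lost with probability $p_{HA}(|h_{HA}|^2,y)$, evaluated in that slot. This covers both decoding errors and operator lapses. Otherwise the human loop is closed in that slot.

All these functions are continuous and extend continuously to infinite arguments. We assume that $\Theta_1<1$ on $(0,\infty]$, and that $M(y)\ge c_0M_0$ entrywise for some $c_0>0$ and some irreducible stochastic matrix $M_0$. The short-packet formula and the three HARQ formulas of [1] qualify, after taking running minima in $r$ where an approximation is not monotone.

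Suppose that the links are mutually independent and i.i.d. in time, and that $y$ has no effect. The fading can then be averaged out, which makes all these functions constant. This *memoryless model* is the model of [1], up to a one-slot shift of the human clock. We write $\bar p_M$ and $\bar p_H$ for its open-loop probabilities.

### C. Control Algorithms

When its loop is closed, the machine applies a policy $f_M$ to the current state. When the human loop is closed, the input is a policy $f_H$ applied to the delayed measurement. An open loop supplies zero input. The initial plant state is independent of the environment and of both loops.

## III. Stability Analysis

### A. Stochastic Control Loop Analysis

*1) State of the human loop.* We may draw the outcome of each HARQ round in its first slot. Let $Z(t)$ record the stage, the latest lag, any outcome already drawn and the time remaining. Given $\xi$, the process $Z$ is a time-inhomogeneous Markov chain on a finite set. The initial state $Z(0)$ is arbitrary but independent of $\xi$.

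*2) Spectrum of the environment.* The *spectrum* of a vector process is the trace of its matrix spectral measure on the circle. Let $\xi_{\rm ac}$ and $\xi_{\rm c}$ be the parts of $\xi$ carrying its absolutely continuous spectrum and its atomless spectrum. For either choice of $\zeta\in\{\xi_{\rm ac},\xi_{\rm c}\}$, the processes $\zeta$ and $\xi-\zeta$ are independent. If $\xi$ has a spectral density, then $\xi_{\rm ac}=\xi_{\rm c}=\xi$.

Divide the circle into $n$ equal bins, and let $\beta_n(J)$ be the total spectral mass of the $J$ heaviest bins. We call a spectrum *log-diffuse* if

$$\beta_n(\lceil\log n\rceil)\to0 .$$

Every absolutely continuous spectrum is log-diffuse, since the total length of these bins tends to zero.

*3) Perturbations of the environment.* Let $T_n$ be the covariance matrix of $\xi$ on $n$ slots. The perturbations of energy at most $R$ form the ellipsoid

$$\mathcal E_n(R)=\{T_n^{1/2}v:\ |v|^2\le2R\}\subset\mathbb R^{9n}.$$

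### B. Stability Condition of WHMC

A function $V\ge0$ is *Lyapunov-like* if $V(0)=0$, $V(x)\to\infty$ as $|x|\to\infty$, and $\inf_{|x|\ge r}V(x)>0$ for all $r>0$. For continuous functions this is the definition in [1]. The uniform positivity is needed only for the boundary case of Corollary 1(i).

**Assumption 1 (Lyapunov gains [1]).** There is a Lyapunov-like $V$ with $\mathbb EV(x(0))<\infty$ and $V(x(t+1))\le a(t)V(x(t))$ along all trajectories. Here $a(t)$ equals $\alpha_{HM}$, $\alpha_M$, $\alpha_H$ or $\alpha$ according as both loops, only the machine loop, only the human loop or neither loop is closed.

We take the gains positive, since increasing a gain preserves the assumption.

**Definition 1.** The system is *stochastically stable* [1] if $\sum_t\mathbb EW(x(t))<\infty$ for some Lyapunov-like $W$. It is *exponentially stable* if $\mathbb E[V(x(t))^\theta]$ decays exponentially for some $\theta>0$. The four gains are *stabilizing*, or *exponentially stabilizing*, if the corresponding property holds for all plants and policies satisfying Assumption 1.

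An exact condition for the gains to be stabilizing is thus the strongest guarantee that Assumption 1 can give.

**Assumption 2 (Nondegenerate human loop).**

(a) Either the sums $\sum_i(\tau_i+2)$ over the cycles $(\tau_1,\dots,\tau_j)$ of $M_0$ have greatest common divisor one, or the $\Theta_r$ are constant and $\tau_{SH}$ takes both values $1$ and $2$ with positive probability.

(b) Either $\Theta_1(0)<1$, or the spectrum of $h_{SH}$ is not purely singular.

The Rayleigh model of [1] satisfies Assumption 2. The lag models used there, on $\{5,25\}$ and $\{3,7\}$, satisfy (a) under any fading.

*1) Stability condition.* Let

$$S_n=\sum_{t<n}\log a(t).$$

For a deterministic $m\in\mathbb R^{9n}$, let $\psi_n^\zeta(m)$ be the expectation of $S_n/n$ when the loops run in the environment $\zeta+m$. Define

$$\Psi_n^\zeta(R)=\max_{m\in\mathcal E_n(R)}\psi_n^\zeta(m),$$

$$\lambda_{\rm e}=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Psi_n^{\xi_{\rm ac}}(\delta n),\qquad
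\lambda_{\rm s}=\limsup_{n\to\infty}\Psi_n^{\xi_{\rm c}}(\log n).$$

The ellipsoid is always that of the full process $\xi$.

**Theorem 1.** *Let Assumption 2 hold.*

*(i) The gains are exponentially stabilizing if and only if $\lambda_{\rm e}<0$.*

*(ii) Suppose that the spectrum of $\xi_{\rm c}$ is log-diffuse. If $\lambda_{\rm s}<0$, the gains are stabilizing, and one can take $W=\log(1+\log(1+V))$. If $\lambda_{\rm s}>0$, they are not stabilizing.*

*Proof (main ideas).* The human loop forgets its initial state, uniformly over deterministic perturbations. Hence $S_n/n$ is close to a Lipschitz function of the environment. We split the environment into three parts: one spread over many frequency bins, one of small power and one of low rank. The first part averages out. At probability level $e^{-R}$, the other two act as a perturbation of energy $R$. It follows that $\Psi_n(R)$ is the level that $S_n/n$ exceeds with probability about $e^{-R}$. An excursion of $S_n$ of order $n$ lasts for order $n$ slots, so summability is decided at $e^{-R}=1/n$. Appendix A gives the full proof. ∎

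*2) Stability region.* For a constant perturbation $m(t)\equiv u\in\mathbb R^9$, the limit $\lambda(u)=\lim_n\psi_n^{\xi_{\rm c}}(m)$ exists by Lemma 1. When the spectrum has no atoms, $\lambda_0=\lambda(0)$ is the average growth rate $\lim_n\mathbb ES_n/n$. Put

$$\ell_0(p)=(1-p)\log\alpha_M+p\log\alpha,\qquad \ell_1(p)=(1-p)\log\alpha_{HM}+p\log\alpha_H .$$

**Corollary 1.** *Let Assumption 2 hold.*

*(i) If the spectrum of $\xi$ satisfies $\beta_n(1)\log n\to0$, the gains are stabilizing if and only if $\lambda_0<0$. If it has a bounded density, then also $\lambda_{\rm e}=\lambda_0$.*

*(ii) Suppose that $h_{SC}$, $h_{CA}$ and $(h_{SH},h_{HA},y)$ are independent, and that the last process has a bounded spectral density. Suppose also that $p_{SC}$ and $p_{CA}$ are nonincreasing, $\alpha_M\le\alpha$ and $\alpha_{HM}\le\alpha_H$. Then, for arbitrary spectra of the machine links,*

$$\lambda_{\rm e}=(1-\nu)\ell_0(p_{\rm ac})+\nu\ell_1(p_{\rm ac}),\qquad
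\lambda_{\rm s}=(1-\nu)\ell_0(p_{\rm c})+\nu\ell_1(p_{\rm c}).$$

*Here $\nu$ is the limiting mean fraction of slots with a closed human loop. The numbers $p_{\rm ac}$ and $p_{\rm c}$ are the probabilities of an open machine loop in the environments $\xi_{\rm ac}$ and $\xi_{\rm c}$.*

*(iii) Let $\Gamma(t)=\mathbb E[\xi(t)\xi(0)^\top]$, and suppose that $\Gamma(t)\log t\to K$ for a symmetric positive semidefinite $K$. Then the spectrum is log-diffuse and*

$$\lambda_{\rm s}=\max_{|v|^2\le2}\lambda(K^{1/2}v).$$

*Proof.* See Appendix B. ∎

By Hölder's inequality, the first statement of (i) covers every spectral density in $L^p$ with $p>1$. This includes Jakes fading on all four links. Part (ii) says that the machine links affect exponential stability only through their absolutely continuous power. For Rayleigh links, one lowers each mean SNR to that share and computes the outage probability as usual. The shape of the Doppler density is irrelevant.

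*3) Special cases.*

**Memoryless model.** Here $\mathbb EL=\bar\tau/(1-\bar p_H)$, where $\bar\tau=\mathbb E\tau_{SH}+\mathbb E\tau_H+1$ under the stationary lag law, and $\nu=1/\mathbb EL$. By Corollary 1, the gains are stabilizing, in either sense, if and only if

$$(\mathbb EL-1)\,\ell_0(\bar p_M)+\ell_1(\bar p_M)<0. \tag{2}$$

In (1), $\Omega=(1-\bar p_M)\alpha_M+\bar p_M\alpha$ and $\Lambda=(1-\bar p_M)\alpha_{HM}+\bar p_M\alpha_H$. Since $L$ includes the slot of the human command, the exponent in (1) should be $L-1$, as it is in the error-free formula of [1]. For example, take error-free links, i.i.d. lags uniform on $\{1,2\}$, $\alpha_M=1/2$ and $\alpha_{HM}=8$. The left side of (1) is $3/4$, while that of (2) is $\frac12\log2>0$.

By Jensen's inequality, the corrected condition $\mathbb E[\Omega^{L-1}]\Lambda<1$ implies (2). The converse fails. If $\Omega^N\Theta_N\ge1$, that expectation is infinite, whereas (2) holds for small enough $\alpha_H$ and $\alpha_{HM}$.

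The freedom to choose $W\ne V$ is needed even in this model. Take error-free links, lags $\{5,25\}$ that repeat with probability $0.9$, $\alpha_M=1.1$ and $\alpha_{HM}=1/8$. Both versions of (1) hold. Yet $0.9\cdot1.1^{26}/8>1.3$, so runs of slow loops make $\mathbb EV(x(t))$ unbounded when Assumption 1 holds with equality.

**Concentrated spectra.** The hypothesis of Theorem 1(ii) is sharp.

**Proposition 1.** *Let $\mu$ be any atomless probability measure on the circle that is not log-diffuse. Let $h_{SC}$ be circularly symmetric with spectral measure $\mu$, and let $p_{SC}$ be strictly decreasing. Let the rest of the model be memoryless, with $p_{CA}<1$. Then some gains have $\lambda_{\rm s}<0$ but are not stabilizing.*

*Proof.* See Appendix C. ∎

## IV. Proof of Concept Example

### A. Setup

Take memoryless links, a constant matrix $M$, and a process $y$ independent of the links. The operator delivers a command with probability $\mathcal Q(y)$, so that $p_{HA}=1-(1-\bar p_H)\mathcal Q(y)$. Write $\ell_i=\ell_i(\bar p_M)$. Assume $\ell_0>0$ and $\ell_1<\ell_0$, so that the machine needs human help. The strength of that help is

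$$\Delta=(1-\bar p_H)(\ell_0-\ell_1)/\bar\tau .$$

The HA slots are independent of $y$ and have frequency $1/\bar\tau$. Since $\mathbb E\mathcal Q(y+u)=\mathcal Q(u/\sqrt2)$, shifting $y$ by $u$ gives

$$\lambda(u)=\ell_0-\Delta\,\mathcal Q(u/\sqrt2).$$

### B. WHMC System Stability

Let $y$ have covariance $r(t)=\kappa/\log(e^\kappa+|t|)$ with $\kappa>0$, or $r(t)=(1+|t|)^{-\gamma}$ with $0<\gamma\le1$. Both sequences are convex and decrease to zero on $t\ge0$. They are therefore covariances with spectral densities [16, Ch. V]. Corollary 1(iii) gives $\lambda_{\rm s}=\ell_0-\Delta\mathcal Q(\sqrt\kappa)$ in the first case, and $\lambda_{\rm s}=\lambda_0=\ell_0-\Delta/2$ in the second.

In both cases $\lambda_{\rm e}=\ell_0$. To see this, put $G_n=\sum_{0\le t<n/2}r(t)$, which tends to infinity. The covariance matrix $T$ of $y$ on $n$ slots has row sums in $[G_n,4G_n]$. For $u>0$, the perturbation $(u/G_n)T\mathbf 1$ has all entries at least $u$ and energy at most $2u^2n/G_n=o(n)$. Since $\psi_n$ is nondecreasing in each entry, $\lambda_{\rm e}\ge\lambda(u)$. Let $u\to\infty$, and note that $\psi_n\le\ell_0$.

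The regions are as follows, boundaries aside.

| Covariance of $y$ | $\lambda_0<0$ | Stabilizing | Exponentially stabilizing |
|---|---|---|---|
| Bounded spectral density | $\Delta>2\ell_0$ | $\Delta>2\ell_0$ | $\Delta>2\ell_0$ |
| $(1+\lvert t\rvert)^{-\gamma}$ | $\Delta>2\ell_0$ | $\Delta>2\ell_0$ | never |
| $1/\log(e+\lvert t\rvert)$ | $\Delta>2\ell_0$ | $\Delta>\ell_0/\mathcal Q(1)\approx6.30\,\ell_0$ | never |

An autoregressive model can match any finite number of covariances in the last row, and it always falls in the first row. For $2\ell_0<\Delta<6.3\ell_0$, every such model certifies gains that are not stabilizing.

## V. Conclusions

We have determined which Lyapunov gains guarantee stability of a WHMC system in a stationary Gaussian environment. The answer is a worst-case mean growth rate, which can be strictly larger than the average rate. Our necessity statements concern the class of plants with given gains, so a particular plant may do better. For stochastic stability, we have not settled the boundary $\lambda_{\rm s}=0$ in general, nor the threshold for spectra that are not log-diffuse. Stability of a prescribed moment is a different question, which we have not treated.

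## Appendix A: Proof of Theorem 1

Fix $b>0$ with $|\log a(t)|\le b$. Let $\zeta$ be $\xi_{\rm ac}$ or $\xi_{\rm c}$, and omit it from $\psi_n$ and $\Psi_n$. We use the following facts about a standard Gaussian vector $g\in\mathbb R^d$ and a Borel set $\mathcal G$. The first three are standard [17], and the fourth is a change of variables.

- **(G1)** If $F$ is $\sigma$-Lipschitz, then $\mathbb P[F(g)>\mathbb EF(g)+s]\le e^{-s^2/(2\sigma^2)}$ for $s>0$.
- **(G2)** If $\mathbb P[g\in\mathcal G]\ge1/2$, then $\mathbb P[\operatorname{dist}(g,\mathcal G)>s]\le e^{-s^2/2}$ for $s>0$.
- **(G3)** If $\mathcal G=-\mathcal G$, then $\mathbb P[g\in\mathcal G+v]\ge e^{-|v|^2/2}\,\mathbb P[g\in\mathcal G]$.
- **(G4)** If $0<s\le1$, then $\mathbb P[g\in s\mathcal G]\ge s^d\,\mathbb P[g\in\mathcal G]$.

### 1) Reduction to Lipschitz functions

**Lemma 1.** *For each $\varepsilon>0$ there are $C,c>0$ and functions $F_n^\pm:\mathbb R^{9n}\to\mathbb R$ such that, for all large $n$:*

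*(a) $F_n^\pm$ are $(C/\sqrt n)$-Lipschitz;*

*(b) in every fixed environment $e$, we have $F_n^-(e)\le S_n/n\le F_n^+(e)$ with probability at least $1-2\exp(-cn)$;*

*(c) $|\mathbb EF_n^\pm(\zeta+m)-\psi_n(m)|\le\varepsilon$ for all $m$;*

*(d) $|\psi_n(sm)-\psi_n(m)|\le2\varepsilon+C(s-1)$ for all $m$ and all $s\ge1$.*

*Moreover, $\psi_n(m)$ converges for each constant perturbation $m$.*

Parts (a) and (c) give

$$|\psi_n(m)-\psi_n(m')|\le2\varepsilon+C|m-m'|/\sqrt n. \tag{3}$$

*Proof.* Let $G_z(e)$ be the expected sum of $\log a(t)$ over a block of $k$ slots, starting from $Z=z$ in the environment $e$. Since $\Theta_r$ involves only the first $r$ slots of a round, $G_z$ depends only on the environment within the block. Put $G^+=\max_zG_z$ and $G^-=\min_zG_z$.

*Step 1: forgetting.* Call a transition of $Z$ *safe* if it uses only countdowns, first-attempt successes and lag changes along edges of $M_0$. In the second alternative of Assumption 2(a), also allow the transitions that produce $\tau_{SH}=2$.

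Fix a state $z^\circ$ at the start of a round. Every state leads to $z^\circ$ by safe transitions. By Assumption 2(a), the lengths of the safe closed walks at $z^\circ$ have greatest common divisor one. Hence, for some $k_0$, every state has a safe walk of length exactly $k_0$ to $z^\circ$.

Call a slot *$\eta$-good* if $\Theta_1\le1-\eta$ in that slot. In such a slot, each safe transition has probability at least some $q=q(\eta)>0$. As $\eta\downarrow0$, the probability that a slot is not $\eta$-good in the environment $\zeta+m$ tends to zero, uniformly in $m$. This is immediate if $\Theta_1(0)<1$. Otherwise the event forces the SH coordinate of $\zeta$ into a disc of vanishing radius, and that coordinate is a nonzero Gaussian by Assumption 2(b).

Run two copies of $Z$ independently until they meet, and identically afterwards. In a window of $k_0$ good slots they meet with probability at least $q^{2k_0}$. Split the block into windows of length $k_0$ and a remainder. This gives

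$$G^+-G^-\le2bk_0\big(q^{-2k_0}+1+\#\{\text{slots of the block that are not }\eta\text{-good}\}\big).$$

Choosing first $\eta$ small and then $k$ large, we obtain

$$\mathbb E(G^+-G^-)(\zeta+m)\le\varepsilon k\quad\text{for all }m. \tag{4}$$

*Step 2: smoothing.* The functions $G^\pm$ are continuous in the coordinates $\arctan|h_i(t)|$ and $\arctan y(t)$, on a closed cube. Choose $H^\pm$ that are Lipschitz in these coordinates and satisfy $|H^\pm-G^\pm|\le\varepsilon k$. They are then Lipschitz in $e$.

For vectors $h,u$ and $s\ge1$, the derivative of $\arctan|h+su|$ in $s$ has modulus at most

$$\frac{|u|}{1+|h+su|^2}\le\frac{|h+su|+|h|}{1+|h+su|^2}\le1+|h|.$$

The same bound holds for the $y$ coordinate. Hence, for some $C_1$,

$$|H^\pm(e+sm)-H^\pm(e+m)|\le C_1(1+|e|)(s-1). \tag{5}$$

With $e^{(j)}$ denoting the $j$th block of $e$, define

$$F_n^\pm(e)=\frac1n\sum_{j<\lfloor n/k\rfloor}H^\pm(e^{(j)})\pm3\varepsilon .$$

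Cauchy-Schwarz gives (a).

*Step 3: concentration.* In a fixed environment, the block sums of $\log a(t)$ minus $G_{Z(jk)}(e^{(j)})$ are martingale differences bounded by $2bk$. By Azuma's inequality, their sum has modulus at most $\varepsilon n$ outside an event of probability $2\exp(-cn)$. The last incomplete block contributes at most $bk\le\varepsilon n$. This proves (b).

The martingale has mean zero, so the conditional mean of $S_n/n$ also lies between $F_n^-$ and $F_n^+$. By (4), $\mathbb E(F_n^+-F_n^-)(\zeta+m)\le9\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/9$ gives (c), and then (5) gives (d).

For constant $m$, stationarity shows that $\mathbb EF_n^+(\zeta+m)$ converges. Since $\varepsilon$ is arbitrary, (c) shows that $\psi_n(m)$ converges. ∎

### 2) Spectral estimates

For a stationary process, let $d_n(\eta)$ be the least $d$ such that the eigenvalues of its $n$-slot covariance, other than the $d$ largest, sum to at most $\eta^2n$.

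**Lemma 2.** *Consider a stationary process in $\mathbb R^9$ with spectrum $\mu$ of mass at most $5$, and let $T$ be its $n$-slot covariance.*

*(a) $\|T\|\le14n\beta_n(1)$.*

*(b) For $1\le J\le n$, we have $T=A+B'$ with $A,B'$ positive semidefinite, $\|A\|\le14n\beta_n(J)/J$ and $\operatorname{tr}B'\le2n\beta_n(J)$.*

*(c) For fixed $\eta>0$, we have $d_n(\eta)=O(1)$ if $\mu$ is atomic, and $d_n(\eta)=o(n)$ if $\mu$ is singular.*

*Proof.* (a) We use Gallagher's large sieve argument [18]. For $v=(v_t)_{t<n}$, put $P(\omega)=\sum_tv_te^{i\omega t}$. Then $v^\top Tv\le\int|P|^2d\mu$. On each bin $I$,

$$\sup_I|P|^2\le\frac n{2\pi}\int_I|P|^2d\omega+2\int_I|P||P'|\,d\omega .$$

By Parseval and Cauchy-Schwarz, the right sides sum to at most $(1+4\pi)n|v|^2$.

(b) Let $B'$ come from the spectral measure on the $J$ heaviest bins and their mirror images. The remaining measure gives each bin mass at most $\beta_n(J)/J$. Apply (a) to it.

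(c) Put $e_\omega=(e^{i\omega t})_{t<n}$. Suppose that all but $\rho^2$ of the mass of $\mu$ lies within $\rho/n$ of frequencies $\omega_1,\dots,\omega_J$. Let $\Pi$ project onto the span of the $e_{\omega_j}$. Then

$$\operatorname{tr}\big[((I-\Pi)\otimes I_9)T\big]=\int|(I-\Pi)e_\omega|^2d\mu\le6\rho^2n .$$

The trace of $T$ on a subspace of dimension $d$ is at most the sum of its $d$ largest eigenvalues (Ky Fan's principle [19]). Hence $d_n(\sqrt6\rho)\le9J$.

If $\mu$ is atomic, a fixed set of frequencies works. If $\mu$ is singular, take a compact Lebesgue-null set carrying all but $\rho^2$ of the mass. Its $(\rho/n)$-neighborhood has length $o(1)$, so a maximal $(\rho/n)$-separated subset has $J=o(n)$ points. ∎

### 3) The upper tail of the growth rate

Call a sequence $R_n$ *admissible* for $\zeta$ if:

- $R_n\to\infty$ and $R_n=o(n)$;
- the spectrum of $\zeta$ satisfies $\beta_n(\lceil R_n\rceil)\to0$;
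- the process $\xi-\zeta$ satisfies $d_n(\eta)=o(R_n)$ for every $\eta>0$.

**Lemma 3.** *Let $R_n$ be admissible. For each $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$,*

$$\mathbb P[S_n/n>\Psi_n(R_n)+\varepsilon]\le e^{-(1+\delta)R_n}, \tag{6}$$

$$\mathbb P[S_n/n\ge\Psi_n(R_n)-\varepsilon]\ge e^{-(1-\delta)R_n}. \tag{7}$$

*Proof.* It suffices to prove this with $9\varepsilon$ in place of $\varepsilon$. Write $R=R_n$, and take $F^\pm=F_n^\pm$, $c$ and $C\ge\varepsilon$ from Lemma 1. Put $\eta=\varepsilon/C$. By Lemma 1(d), we can fix $\delta\in(0,1/4)$ such that

$$\Psi_n((1+3\delta)R)\le\Psi_n(R)+3\varepsilon,\qquad \Psi_n((1-2\delta)R)\ge\Psi_n(R)-3\varepsilon. \tag{8}$$

*Decomposition.* Write the covariance of $\zeta$ as $A+B'$, using Lemma 2(b) with $J=\lceil R\rceil$. Write the covariance of $\xi-\zeta$ as $D+B''$, where $D$ retains its $d=d_n(\eta/2)$ largest eigenvalues. With $B=B'+B''$, we have, for large $n$,

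$$T_n=A+B+D,\quad\|A\|=o(n/R),\quad\operatorname{tr}B\le\eta^2n,\quad\operatorname{tr}D\le5n,\quad d=o(R).$$

Represent the environment as

$$X=X_A+X_B+X_D=A^{1/2}g_1+B^{1/2}g_2+D^{1/2}g_3 ,$$

where the $g_i$ are independent standard Gaussians and $g_3$ lives in the range of $D$. Comparing support functions shows that

$$\mathcal E_n(R')=\{A^{1/2}v_1+B^{1/2}v_2+D^{1/2}v_3:\ |v|^2\le2R'\}\quad\text{for all }R'. \tag{9}$$

Put $\Phi^\pm(m)=\mathbb EF^\pm(X_A+m)$. In law, $\zeta$ is $X_A$ plus an independent vector of mean norm at most $\eta\sqrt n$. So Lemma 1(a) and (c) give

$$|\Phi^\pm(m)-\psi_n(m)|\le2\varepsilon\quad\text{for all }m. \tag{10}$$

By (G1) and $\|A\|=o(n/R)$, for large $n$ and all $m$,

$$\mathbb P\big[|F^\pm(X_A+m)-\Phi^\pm(m)|>\varepsilon\big]\le e^{-3R}. \tag{11}$$

*Upper bound.* By Markov's inequality and independence, the set

$$\{(g_2,g_3):\ |B^{1/2}g_2|\le2\eta\sqrt n,\ |g_3|\le2\sqrt d\}$$

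has probability at least $9/16$. By (G2), the pair $(g_2,g_3)$ is within $\sqrt{2(1+2\delta)R}$ of this set, except with probability $e^{-(1+2\delta)R}$. For large $n$,

$$\sqrt{2(1+2\delta)R}+2\sqrt d\le\sqrt{2(1+3\delta)R}.$$

Hence, by (9), $X_B+X_D$ is then within $2\eta\sqrt n$ of some $m\in\mathcal E_n((1+3\delta)R)$.

Now apply Lemma 1(b), then (11) conditionally on $X_B+X_D$, and then (10) and (8). This gives

$$\frac{S_n}n\le F^+(X)\le\Phi^+(X_B+X_D)+\varepsilon\le\Phi^+(m)+3\varepsilon\le\Psi_n(R)+8\varepsilon .$$

The exceptional probability is at most $2e^{-cn}+e^{-3R}+e^{-(1+2\delta)R}$. This proves (6).

*Lower bound.* By (8), choose $m\in\mathcal E_n((1-2\delta)R)$ with $\psi_n(m)\ge\Psi_n(R)-3\varepsilon$. Let $v$ represent $m$ as in (9). Let $\mathcal G$ be the set of $g=(g_1,g_2,g_3)$ such that

$$\min\{F^-(X_A+m),F^-(-X_A+m)\}\ge\Phi^-(m)-\varepsilon,\quad|X_B|\le2\eta\sqrt n,\quad|X_D|\le\eta\sqrt n .$$

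These three conditions are independent. By (11) and Markov's inequality, the first two have probabilities at least $1/2$ and $3/4$. Since $\mathbb P[|X_D|\le5\sqrt n]\ge4/5$, (G4) shows that the third has probability at least $\frac45(\eta/5)^d$. Thus $\mathbb P[g\in\mathcal G]\ge e^{-o(R)}$.

The set $\mathcal G$ is symmetric, so (G3) gives

$$\mathbb P[g\in\mathcal G+v]\ge e^{-(1-2\delta)R-o(R)} .$$

On this event, Lemma 1(a) and (10) give $F^-(X)\ge\Phi^-(m)-4\varepsilon\ge\Psi_n(R)-9\varepsilon$. Given $X$, we have $S_n/n\ge F^-(X)$ with probability at least $1/2$. This proves (7). ∎

### 4) From tails to stability

Assumption 1 gives $V(x(n))\le e^{S_n}V(x(0))$. Equality holds for the scalar *extremal plant* with $f_H\equiv f_M\equiv1$, $V=|x|$, $x(0)=1$ and

$$f=\big[\alpha(1-u_H)(1-u_M)+\alpha_M(1-u_H)u_M+\alpha_Hu_H(1-u_M)+\alpha_{HM}u_Hu_M\big]x .$$

*Part (ii).* By hypothesis and Lemma 2(c), $R_n=\log n$ is admissible for $\xi_{\rm c}$.

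Suppose $\lambda_{\rm s}=-3\varepsilon<0$. By (6), $\mathbb P[S_n>-\varepsilon n]\le n^{-1-\delta}$ for large $n$. The function $\phi(s)=\log(1+\log(1+s))$ is increasing and concave, and $\phi(s)\le s$. Independence of $x(0)$ and Jensen's inequality give

$$\mathbb E\phi(V(x(n)))\le e^{-\varepsilon n}\,\mathbb EV(x(0))+n^{-1-\delta}\phi\big(e^{bn}\,\mathbb EV(x(0))\big).$$

The last factor is $O(\log n)$, so the right side is summable.

Suppose $\lambda_{\rm s}=3\varepsilon>0$. By (7),

$$\mathbb P[S_n\ge\varepsilon n]\ge n^{-1+\delta}\quad\text{for infinitely many }n. \tag{12}$$

On this event, the extremal plant has $x(t)\ge e^{\varepsilon n/2}$ for $n\le t\le n+\varepsilon n/(2b)$. For large $n$, any given Lyapunov-like $W$ is at least $1$ at these states. Hence $\sum_t\mathbb EW(x(t))\ge\varepsilon n^\delta/(2b)$ for infinitely many $n$, and the sum is infinite.

*Part (i).* By Lemma 2(c), applied to $\xi-\xi_{\rm ac}$, we can choose $\eta_n\to0$ so slowly that $d_n(\eta_n)=o(n)$. Put $R_n^0=\sqrt{n(1+d_n(\eta_n))}$, which is $o(n)$. By absolute continuity, every sequence with $R_n\ge R_n^0$ and $R_n=o(n)$ is admissible for $\xi_{\rm ac}$. Every such sequence also satisfies $\limsup_n\Psi_n(R_n)\le\lambda_{\rm e}$.

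Suppose $\lambda_{\rm e}=-3\varepsilon<0$, and put $\pi_n=\mathbb P[S_n>-\varepsilon n]$. By (6), $\pi_n\le e^{-R_n}$ eventually, for each such sequence. Suppose that $-\log\pi_n=o(n)$ along a subsequence. Taking $R_n=R_n^0-\log\pi_n$ there, and $R_n=R_n^0$ elsewhere, gives a contradiction. So $\pi_n\le e^{-c'n}$ eventually, for some $c'>0$. Therefore

$$\mathbb Ee^{\theta S_n}\le e^{-\theta\varepsilon n}+e^{(\theta b-c')n},$$

and any $0<\theta<\min(1,c'/b)$ gives exponential stability.

Suppose $\lambda_{\rm e}\ge0$. Choose increasing $n_j$ with $\Psi_{n_j}(n_j/j)\ge-1/j$. Put $R_n=R_n^0+n/j$ at $n=n_j$, and $R_n=R_n^0$ elsewhere. For every $\varepsilon>0$, (7) gives $\mathbb P[S_n\ge-2\varepsilon n]\ge e^{-o(n)}$ along $n_j$. Hence $\limsup_nn^{-1}\log\mathbb Ee^{\theta S_n}\ge0$ for every $\theta>0$. The extremal plant is not exponentially stable. ∎

## Appendix B: Proof of Corollary 1

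*(i)* Since $\beta_n(J)\le J\beta_n(1)$, the spectrum is log-diffuse, and in particular atomless. By Lemma 2(a), each $m\in\mathcal E_n(R)$ satisfies $|m|^2/n\le28R\beta_n(1)$. Thus (3) gives $\lambda_{\rm s}=\lambda_0$. For a bounded density we have $\beta_n(1)=O(1/n)$, and the same bound gives $\lambda_{\rm e}=\lambda_0$.

It remains to show that stability is impossible when $\lambda_0=0$. Suppose the extremal plant is stochastically stable. Then $W(x(t))\to0$, and so $S_n\to-\infty$, almost surely.

Almost surely, the first $k_0$ slots are $\eta$-good for some rational $\eta>0$. By Poincaré recurrence, infinitely many disjoint windows in each time direction are then $\eta$-good. The coupling in Lemma 1 now has two consequences. Any two copies of $Z$ meet almost surely. Also, given $\xi$, the law at time $0$ of a copy started at time $-t$ converges as $t\to\infty$, to a limit independent of the starting state.

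Starting $Z$ from this limit makes $\log a(t)$ a stationary sequence. It can be coupled to agree with the original sequence from some time on. So its partial sums tend to $-\infty$, and by bounded convergence its mean is $\lambda_0$.

Kesten's theorem [20] states that if the partial sums $S_n$ of a stationary sequence tend to $-\infty$ almost surely, then $\limsup_nS_n/n<0$ almost surely. The ergodic theorem now gives $\lambda_0<0$.

*(ii)* The limit $\nu$ exists by Lemma 1, applied with log-gain $1$ when the human loop is closed and $0$ otherwise. In the environment $\zeta+m$ the two loops are independent. Hence

$$\psi_n(m)=\frac1n\sum_{t<n}\big[(1-\nu_t)\ell_0(p_t)+\nu_t\ell_1(p_t)\big],$$

where $p_t$ is the probability of an open machine loop and $\nu_t$ is that of a closed human loop.

Anderson's inequality [17] states that $\mathbb P[|h+u|\le s]\le\mathbb P[|h|\le s]$ for a centered Gaussian vector $h$. So $p_t$ is largest when the machine components of $m$ vanish. Both $\ell_0$ and $\ell_1$ are nondecreasing. Setting those components to zero therefore cannot decrease $\psi_n$. It also keeps $m$ in $\mathcal E_n(R)$, because $T_n$ is block diagonal.

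The remaining components satisfy $|m|^2=O(R)$ by Lemma 2(a). By (3), both thresholds equal $\lim_n\psi_n(0)$ for the respective $\zeta$, as claimed.

*(iii)* Let $\mu_i$ be the spectrum of the $i$th real coordinate, with bin masses $b_j$. Put $n'=\lfloor n/\pi\rfloor$. For $|\omega|\le2\pi/n$, centering the phases gives $|\sum_{t<n'}e^{i\omega t}|\ge n'\cos1\ge n'/2$. Integrating the square of this sum, at frequency $\omega-\omega'$, against $\mu_i\otimes\mu_i$ gives

$$\sum_jb_j^2\le\frac4{n'^2}\sum_{s,t<n'}\Gamma_{ii}(t-s)^2=O(1/\log^2n).$$

By Cauchy-Schwarz, $\beta_n(\lceil\log n\rceil)=O(1/\sqrt{\log n})$. So the spectrum is log-diffuse.

Let $T_n'=(\mathbf 1\mathbf 1^\top\otimes K)/\log n$. Splitting the following sum at $|t|=n/\log^2n$ gives

$$\|T_n-T_n'\|\le\sum_{|t|<n}\|\Gamma(t)-K/\log n\|=o(n/\log n).$$

Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [19, Ch. X]. Thus $\mathcal E_n(\log n)$ is within Hausdorff distance $o(\sqrt n)$ of the corresponding ellipsoid of $T_n'$. That ellipsoid consists exactly of the constant perturbations $K^{1/2}v$ with $|v|^2\le2$.

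By (3) and a finite net, $\psi_n$ converges to $\lambda$ uniformly on this compact set. A further use of (3) gives the formula. ∎

## Appendix C: Proof of Proposition 1

There are $\rho>0$ and infinitely many $n$ for which $J=\lceil\log n\rceil$ bins carry $\mu$-mass at least $\rho$. Fix such an $n$.

Choose two frequencies in each of these bins, so that every point of the bin is within $2/n$ of one of them. Let $\Pi$ project onto the span of the corresponding vectors $e_{\omega_j}$. Centering the phases as above gives $|\Pi e_\omega|^2\ge n/4$ on these bins. By Ky Fan's principle, the $2J$ largest eigenvalues of the covariance $\int e_\omega e_\omega^*\,d\mu$ of $h_{SC}$ sum to at least $\rho n/4$.

For $0<s\le1/2$, multiply these eigenvalues by $1-s$, and let $\tilde{\mathbb P}$ be the resulting law of the first $n$ slots. Its relative entropy satisfies

$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le2J\big(-s-\log(1-s)\big)\le2Js^2 .$$

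Under $\tilde{\mathbb P}$, each $h_{SC}(t)$ is circular Gaussian with some power $\sigma_t\in[1/2,1]$, and $\sum_{t<n}(1-\sigma_t)\ge s\rho n/4$.

Let $p(\sigma)$ be the probability of an open machine loop at SC power $\sigma$. With $\gamma$ exponential of mean $\sigma$,

$$p'(\sigma)=(1-p_{CA})\operatorname{Cov}(p_{SC}(\gamma),\gamma)/\sigma^2<0 .$$

By continuity, $p'\le-c<0$ on $[1/2,1]$. Put $\eta=cs\rho/8$, and let $U_n$ count the open machine loops in the first $n$ slots. Then $\tilde{\mathbb E}U_n/n\ge p(1)+2\eta$. Since $U_n\le n$, the event $\mathcal A=\{U_n/n\ge p(1)+\eta\}$ has $\tilde{\mathbb P}[\mathcal A]\ge\eta$.

The data-processing inequality gives $\tilde{\mathbb P}[\mathcal A]\log(1/\mathbb P[\mathcal A])\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$. Fix $s=\min(1/2,c\rho/32)$. Then $2s^2/\eta\le1/2$, and so $\mathbb P[\mathcal A]\ge c'n^{-1/2}$ with $c'>0$ independent of $n$.

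Finally, choose the gains by

$$\log\alpha_M=\log\alpha_{HM}=-p(1)-\eta/2,\qquad\log\alpha=\log\alpha_H=1-p(1)-\eta/2 .$$

Then $S_n=U_n-(p(1)+\eta/2)n$. Anderson's inequality gives $\lambda_{\rm s}=-\eta/2<0$. On $\mathcal A$, however, $S_n\ge\eta n/2$. Thus (12) holds with $\varepsilon=\eta/2$ and $\delta=1/4$, and the extremal plant is not stochastically stable. ∎
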